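\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\title{Bounding bridge numbers of virtualized knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what happens to the first (overpass) bridge number of a classical knot when crossings are deleted from its Gauss code. Deleting one crossing, or any run of consecutive overcrossings, lowers it by at most one. Deleting $k$ crossings lowers it by at most $k$, provided that the resulting virtual knot has genus $k$. These bounds are sharp, and without the genus assumption two deletions can cause an arbitrarily large drop. We then determine when a single deletion produces bridge number one. For minimal diagrams with at least five crossings, this happens exactly at the two clasp crossings of a twist knot. This explains an imbalance that Pongtanapaisan, Vo and Nguyen observed in their data set of virtual knots.
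\end{abstract}

\section{Introduction}

A knot diagram can be stored as a list of integers called its Gauss code. Most such lists come from no diagram in the plane, and Kauffman's virtual knot theory \cite{Kau} gives them a meaning. A simple way to produce a virtual knot is to take the code of a classical knot and erase both occurrences of one label. We say that the crossing has been \textit{deleted}, or \textit{virtualized}. The complexity of the result can be measured by the \textit{first bridge number} $b_1$, the least number of overbridges in any of its codes. On classical knots, $b_1$ is the usual bridge number $b$.

Pongtanapaisan, Vo and Nguyen \cite{PVN} built a data set by deleting one crossing from classical knots with 16 crossings. They found the exact value of $b_1$ for 1,308,309 of the resulting codes. Just two of these had $b_1=1$, even though infinitely many virtual knots do \cite{BC}. They asked whether this imbalance comes from their way of generating examples or is a theoretical phenomenon. We show that their construction forces it, because of a lower bound that holds for every diagram.

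Let $V$ be obtained by deleting one crossing from a diagram of a classical knot $K$, and let $K'$ be obtained by changing that crossing instead. We prove that
\[
b_1(V)\geq b(K)-1\qquad\text{and}\qquad b_1(V)\geq\min\{b(K),b(K')\}.
\]
More generally, if $k$ crossings are deleted and $V$ has genus $k$, the largest value possible, then $b_1(V)\geq b(K)-k$ (Theorem \ref{thm:main}). If the deleted crossings are consecutive overcrossings, then $b_1(V)\geq b(K)-1$ however many there are (Theorem \ref{thm:overpass}). These bounds are sharp, and the genus assumption cannot be dropped for any $k\geq2$.

We also classify the single deletions with $b_1(V)=1$ (Theorem \ref{thm:one}). It follows that for every $n\geq5$, deleting one crossing in all possible ways from a table of minimal diagrams of the prime $n$-crossing knots gives exactly two codes with $b_1=1$. They come from the clasp of the twist knot.

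Deleting a crossing never adds overbridges to a given code. Chernov \cite{Che} and Manturov \cite{Man} used this to compare classical and virtual bridge numbers, but it does not limit how far $b_1$ can fall. The earlier lower bounds for $b_1$ known to us come from knot groups, their variants and colorings, possibly after a parity projection \cite{BG,Pon,KPW,BCMS}. The knot group of $V$ and its quandle colorings cannot yield our inequalities, since they can be trivial while $b(K)$ is arbitrarily large (Example \ref{ex:double}).

Our proof is geometric and borrows two ideas. One is Gabai's thin position argument \cite{Gab}. The other is to cut a height function along a surface punctured by the knot, as in the proofs of Schubert's additivity theorem \cite{Schu,Schl}. The signed count that we use for this is modeled on the net extent of Taylor and Tomova \cite{TT}.

\subsection*{Plan of the paper}
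Section \ref{sec:prelim} lists the results that we quote and translates deletion into the language of thickened surfaces. Section \ref{sec:bounds} proves the lower bounds and shows that they are sharp. Section \ref{sec:data} treats bridge number one and returns to the data set. Section \ref{sec:concl} records some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Virtual knots and deleted crossings}

Our Gauss codes carry crossing signs, and positive entries denote overcrossings. Throughout, $D$ is a diagram in $S^2$ of a classical knot $K$, and $C$ is a set of $k\geq1$ crossings of $D$.

\begin{definition}
We write $V=V(D,C)$ for the virtual knot whose code is that of $D$ with the crossings in $C$ erased. The other crossings keep their signs. For $S\subseteq C$, we write $K_S$ for the classical knot obtained by changing the crossings in $S$.
\end{definition}

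Put $I=[0,1]$. Every virtual knot is represented by a knot $L\subset\Sigma\times I$, where $\Sigma$ is a closed connected oriented surface. Its \textit{genus} is the least genus of such a surface. Kuperberg's theorem \cite{Kup} gives two facts. A representative of least genus is unique up to isotopy and orientation-preserving homeomorphism of $\Sigma$. Any other representative can be isotoped off $u\times I$ for some essential simple closed curve $u\subset\Sigma$.

\subsection{The bridge number: counting maxima}

A \textit{strand} of a diagram runs from one undercrossing to the next, and it is an \textit{overbridge} if it contains an overcrossing. The unknot has $b_1=1$ by convention. We use the following results.

\begin{enumerate}
\item[(A)] The number $b_1(V)$ is attained by a diagram on a surface of least genus. In particular, $b_1(K)=b(K)$ for classical $K$ (\cite{Che,Man}; see \cite[Proposition 11]{BR}).
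\item[(B)] Color $s$ strands of a diagram, called \textit{seeds}. Whenever the overstrand and one understrand at a crossing are colored, color the other understrand. If every strand is eventually colored, then $b_1\leq s$ \cite[Theorem 3.3]{Pon}.
\item[(C)] For classical knots, $b(K_1\#K_2)=b(K_1)+b(K_2)-1$. A Whitehead double of a nontrivial knot $J$ has bridge number at least $2b(J)$ \cite{Schu,Schl}.
\end{enumerate}

Let $h$ denote projection to the factor $I$. For $L\subset\Sigma\times I$, let $\beta(L)$ be the least number of local maxima of $h$ on a knot isotopic to $L$.

\begin{proposition}\label{prop:beta}
If $L\subset\Sigma\times I$ represents a virtual knot $V$, then $b_1(V)\leq\beta(L)$. Equality holds in each of these cases:
\begin{enumerate}
\item[(i)] $\Sigma$ has least genus;
\item[(ii)] $\Sigma$ is a torus, and $L$ meets some annulus $A=a\times I$ transversely in one point.
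\end{enumerate}
\end{proposition}

\begin{proof}
Raise all maxima of $L$ above all minima, and take a level between them. The arcs above this level can be pushed onto disjoint arcs in it, and so can the arcs below. This gives a diagram with at most $\beta(L)$ overbridges. Conversely, a diagram on $\Sigma$ with $s\geq1$ overbridges gives an embedding with $s$ maxima. So (i) follows from (A) and Kuperberg's theorem.

In case (ii) it remains to treat classical $V$ (compare \cite{KM}). Then $L$ misses an annulus $U$ isotopic to $u\times I$, with $u$ essential. The homology class of $L$ is a multiple of $u$, so $u\cdot a=\pm1$. After an isotopy of $U$ near the boundary, $U\cap A$ consists of one spanning arc and some circles that bound discs in both annuli.

Take a circle innermost in $U$. Its two discs form a null-homologous sphere, which meets $L$ an even number of times, so the disc in $A$ misses $L$. Replace it by a parallel copy of the disc in $U$, and repeat until no circles remain. Cutting along $U$ now gives a solid torus with a meridian disc meeting $L$ once. Thus $L$ is isotopic to $u\times\{\frac12\}$ with a local knot $J$ tied in it. Hence $V=J$ and $\beta(L)\leq b(J)=b_1(V)$.
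\end{proof}

\subsection{The complementary tangle}

Surround the crossings in $C$ by small squares $Q_1,\dots,Q_k$ that meet $D$ at the midpoints of their sides. Let $P$ be $S^2$ with the interiors of the squares removed. The rest of $D$ describes a tangle $T\subset P\times I$, the \textit{complementary tangle}. A \textit{face} of $P\times I$ is the product of a side of some $Q_i$ with $I$. Each face contains one endpoint of $T$.

Two such tangles are \textit{equivalent} if they are related by a homeomorphism of $P\times I$ that maps the top, the bottom and each face to itself. On $\partial P\times I$, such a homeomorphism is isotopic to the identity through maps preserving the faces. It therefore extends over each $Q_i\times I$, taking a crossing to a crossing of the same type. So equivalent tangles give the same knots $K_S$.

Now glue the opposite sides of each $Q_i$ by translation. Then $P$ becomes a closed oriented surface $\Sigma$ of genus $k$, and $T$ becomes a knot $L$ in $M=\Sigma\times I$ that represents $V$. The sides of $Q_i$ become two simple closed curves $a_i,a_i'$ crossing at one point $z_i$. Put
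\[
Z=\bigcup_i\,(a_i\cup a_i')\times I .
\]
We call the arcs $z_i\times I$ the \textit{poles}. They cut $Z$ into $2k$ rectangles, the \textit{walls}. Each wall meets $L$ exactly once, and cutting $(M,L)$ along $Z$ returns $(P\times I,T)$. Proposition \ref{prop:beta} gives
\begin{equation}\label{eq:equal}
b_1(V)=\beta(L)\qquad\text{if $k=1$ or $V$ has genus $k$.}
\end{equation}

\section{Estimation from classical knots: difference between $b$ and $b_1$}\label{sec:bounds}

\subsection{Deleting a set of crossings}

An isotopy that minimizes the number of maxima of $L$ may distort $Z$ badly. We show that $Z$ can be straightened without adding maxima.

\begin{definition}
A tangle is \textit{balanced} for a function on $P\times I$ if, on each pair of opposite faces, its two endpoints have the same height and the tangle reaches one from above and the other from below. Endpoints are not counted as extrema.
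\end{definition}

\begin{proposition}\label{prop:straight}
The tangle $T$ is equivalent to a tangle that is balanced for $h$ and has exactly $2\beta(L)$ extrema.
\end{proposition}

The proof passes through functions that have critical points in $P\times I$.

\begin{definition}
A \textit{branched height function} is a Morse function $F\colon P\times I\to I$ with these properties.
\begin{enumerate}
\item[(i)] Its critical points are interior and have distinct values, and $F^{-1}(j)=P\times\{j\}$ for $j=0,1$.
\item[(ii)] Its restrictions to the faces and to their vertical edges have no critical points.
\item[(iii)] Every regular level consists of one copy of $P$ and some spheres.
\end{enumerate}
A tangle may pass through a critical point of $F$ only in one way: in local coordinates, $F=\mathrm{const}\pm(x^2-y^2-u^2)$ and the tangle is the $x$-axis. Such an extremum of the tangle is \textit{special}, and the others are \textit{ordinary}. The \textit{weight} of the tangle is the number of ordinary extrema minus the number of special ones.
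\end{definition}

Recall that the \textit{Reeb graph} of a function is obtained by collapsing each component of each level set to a point.

\begin{proof}[Proof of Proposition \ref{prop:straight}]
Write $\beta=\beta(L)$. Choose $f=h\circ\phi$, with $\phi$ a diffeomorphism of $M$ isotopic to the identity, so that $f|_L$ is Morse with $2\beta$ critical points. Put $\Sigma_t=f^{-1}(t)$.

\medskip
\textbf{Claim 1}: We can choose $f$ to have no critical points on the poles.

\medskip
We keep $f$ fixed and move $Z$ by isotopies of $M$ that fix $L\cup\partial M$. Composing $f$ with the final diffeomorphism then proves the claim. Put $Z$ in general position. In particular, the critical points of $f$ on $L$, on the poles and on the walls, together with the points of $L\cap Z$, have distinct heights. Call all other heights \textit{generic}. Among these positions, first minimize the number of critical points on the poles. Then minimize the number of pairs consisting of a maximum and a lower minimum on the union of the poles.

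A \textit{bigon} at a generic height $t$ is a disc in a wall that misses $L$ and is bounded by an arc $\alpha\subset\Sigma_t$ and an arc $\delta$ in one vertical side of the wall. We require the interior of $\delta$ to miss $\Sigma_t$, but the disc may contain circles of intersection with $\Sigma_t$. The bigon is \textit{upper} or \textit{lower} according as $\delta$ lies above or below $\Sigma_t$.

We first show that there is a bigon whenever a generic level $\Sigma_t$ meets the $i$th pole in $n>1$ points. Consider either wall at this pole. Each of its vertical sides contains $n$ endpoints of level arcs, so as many arcs return to the left side as to the right side. If there are returning arcs, then outermost ones on the two sides cut off disjoint discs. At most one of these meets $L$, and the other is a bigon.

If neither wall has returning arcs, then each arc joins the $j$th point on the left to the $j$th point on the right. The first arc in one wall and the second arc in the other close up to disjoint curves in $\Sigma_t$, homotopic to $a_i$ and $a_i'$. This contradicts $a_i\cdot a_i'=\pm1$.

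Now suppose that some pole has a critical point. Then some minimum lies below some maximum. So the union of the poles has consecutive critical values $t_1<t_2$, with a minimum at $t_1$ and a maximum at $t_2$. Every generic level between them meets some pole more than once, and hence has a bigon. There is a small lower bigon just above $t_1$ and a small upper bigon just below $t_2$. Thus, for some $t\in(t_1,t_2)$ and small $\varepsilon>0$, there are an upper bigon at height $t+\varepsilon$ and a lower bigon at height $t-\varepsilon$. We may assume that $t$ is not a critical value of $f|_L$, since passing such a value does not change the bigons.

Write $\alpha_\pm\cup\delta_\pm$ for the boundaries of the two bigons. They are disjoint, and neither of $\delta_\pm$ contains the other, so the bigons are disjoint. Give $f^{-1}[t-\varepsilon,t+\varepsilon]$ a product structure in which $L$ and the poles are vertical. We can arrange that the projections of $\alpha_+$ and $\alpha_-$ to $\Sigma_t$ meet at most in endpoints. This is clear if they come from different components of the level sets of the walls at height $t$. If they come from the same component, then it contains a saddle. In that case the projections can be taken to be push-offs to opposite sides of the wall, which is two-sided. They cannot share both endpoints, because the poles contain no circle.

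Push $\delta_\pm$ across the bigons onto $\alpha_\pm$. Then slide $\alpha_+$ down and $\alpha_-$ up past height $t$. These moves avoid $L$. If the projections share an endpoint, then the two arcs combine into a monotone arc, and the number of critical points drops. Otherwise $\delta_+$ is replaced by an arc with a single maximum just below $t$, and $\delta_-$ by an arc with a single minimum just above $t$. Either the number of critical points drops, or one maximum has been lowered and one minimum raised past each other. Each outcome contradicts minimality.

\medskip
\textbf{Claim 2}: For some branched height function, a tangle equivalent to $T$ is balanced and has weight $2\beta$.

\medskip
Let $R$ be a wall and put $g=f|_R$. By Claim 1, each regular level of $g$ consists of one arc and some circles. The Reeb graph $\Gamma$ of $g$ is a tree, in which the arcs form a monotone path, the \textit{trunk}. Embed $\Gamma$ in $\mathbb R^3$ so that its height is $g$ and the trunk is vertical. Thicken the trunk to a box, and thicken the other edges to solid tubes branching from the front of the box. We obtain a ball $B$ whose regular horizontal sections are unions of discs. The front of the box, together with the surface of the tubes, is a disc with the same sequence of births, deaths and saddles as $R$. We identify it with $R$ so that its height is $g$.

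Cut $M$ along $Z$. For each wall $R$, glue a copy of its ball $B$ to each of the two faces coming from $R$. Topologically each ball is a collar on its face, so the result is again $P\times I$. Its new faces are the unglued vertical sides of the boxes. Let $F$ be $f$ on the old part and the height on the balls, smoothed along the seams.

The function $F$ is regular at regular points of $g$. Near a critical point of $g$, each of the two glued pieces lies either \textit{above} or \textit{below} $R$. This means that its function has the form $g+u$ or $g-u$, where $u\geq0$ is a collar coordinate. If one piece lies above and the other below, then $F$ is regular. Otherwise we obtain $g\pm|u|$, which we smooth to $g\pm u^2$. One side of $R$ in $M$ lies above and the other below, whereas the two copies of $B$ agree. Therefore
\begin{center}
\textit{each critical point of $g$ is a critical point of $F$ on exactly one of the two seams.}
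\end{center}

A generic level $\Sigma_t$ meets $Z$ in $k$ disjoint figure eights and some circles. Each figure eight is a pair of curves crossing once, so cutting along the figure eights leaves a copy of $P$. Each circle lies in a wall and is thus null-homotopic. It bounds a disc in $\Sigma_t$, which must miss the figure eights. The level $F^{-1}(t)$ is obtained by cutting this copy of $P$ along the circles, capping with discs, and adding collars along the faces. So it consists of $P$ and some spheres, and $F$ is a branched height function.

It remains to extend $T$ across the balls. Let $p=L\cap R$. If $p$ lies on a level arc of $g$, then extend $T$ horizontally across both boxes. Since $L$ is monotone at $p$, a small tilt makes these two ends balanced and adds no extrema.

Suppose that $p$ lies on a level circle. Follow the shortest path in $\Gamma$ from $p$ to the trunk, arriving at a saddle $s$. Continue a little along the trunk in the direction that makes the path turn around at $s$. Lift this path to an embedded arc $\gamma\subset R$ from $p$ to a point $q$ near $s$. Choose $\gamma$ to pass through the saddle at each vertex where the path turns around, and to be monotone and avoid critical points elsewhere. On both seams, extend $T$ along $\gamma$ and then horizontally from $q$ across the box. These extensions are unknotted arcs across the collars, so the new tangle is equivalent to $T$.

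We now count extrema. The tangle $T$ leaves $p$ upward on one seam and downward on the other. So exactly one of its two junctions with $\gamma$ is an extremum, and this contributes $1$ to the weight. Next consider a saddle where $\gamma$ has a minimum, the case of a maximum being symmetric. There $g=\mathrm{const}+x^2-y^2$ and $\gamma$ is the $x$-axis. Two branches of $B$ leave this point upward, so $B$ lies below $R$. On one seam, then, $F=\mathrm{const}+x^2-y^2-u^2$ and the minimum is special. On the other seam $F$ is regular and the minimum is ordinary. The two contributions cancel.

Finally, consider the seam on which the last extremum $s$ is ordinary. There $F$ is regular near $s$, so we can push the short last arc of $\gamma$ into the level of $q$ and remove this extremum. This cancels the contribution of the junction. Both extensions now end horizontally at height $g(q)$, one having come from above and the other from below. After a small tilt they are balanced. Doing this for every wall proves the claim.

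\medskip
\textbf{Claim 3}: If a branched height function $F$ has critical points, then we can remove two of them without changing the weight, the equivalence class of the tangle, or anything near the boundary.

\medskip
We continue to call the tangle $T$. In the Reeb graph of $F$, the copies of $P$ form a monotone trunk. The other edges correspond to spheres, which separate $P\times I$, so the graph is a tree. The levels are planar, so every critical point of index $1$ or $2$ gives a trivalent vertex.

Take a trivalent vertex $v$ as far from the trunk as possible. Two of its edges leave it in the same vertical direction, and one of these two ends at a leaf off the trunk. Indeed, if $v$ lies on the trunk, then its third edge is such an edge. If not, then two of its three edges end at leaves. By symmetry, assume that two edges leave $v$ upward and that one of them ends at a local maximum $m$.

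Let $G_-$ be the level component just below $v$, and let $G_+$ be the one just above $v$ on the other upward edge. Let $Y$ be the region between them. Its only critical points are $v$ and $m$. After a small perturbation, $T$ has no ordinary extrema or endpoints at heights between those of $G_-$ and $G_+$. At these heights, choose a gradient-like field tangent to $T$. The descending disc $\Delta$ of $v$, continued down to $G_-$, meets $T$ at most in $v$. Together with a disc $E\subset G_-$, it bounds a ball $W\subset Y$ containing $m$.

We choose an ascending arc $\tau\subset W$ from $v$ to $m$. If $v\notin T$, then take $\tau$ disjoint from $T$. If $v\in T$, then follow $T$ from $v$ up into $W$ until its first maximum, which is ordinary. Raise this maximum to $m$ along an ascending arc, and let $\tau$ be the resulting subarc of $T$ from $v$ to $m$.

Remove a thin neighborhood of $\Delta\cup\tau$ from $W$. What remains is a cylinder $E\times[0,1]$ whose horizontal discs lie in levels of $F$. The tangle misses its side. It meets the top once if $v\in T$, and misses it otherwise. The removed neighborhood is a collar between $\Delta$ and the union of the side and the top. It meets $T$ in one unknotted arc if $v\in T$, and misses $T$ otherwise. Absorbing this collar, we identify $(W,T\cap W)$ with the cylinder and the tangle inside it.

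The rest of $Y$ is homeomorphic to the complement of $E\times[0,1]$ in $G_-\times[0,2]$, with $T$ vertical. When $v\in T$, one of these vertical arcs starts at the top of the cylinder. Together these identifications give $Y\cong G_-\times[0,2]$. Replace $F$ on $Y$ by the second coordinate, rescaled to agree with $F$ near $\partial Y$. This removes the critical points $v$ and $m$. If $v\notin T$, then the number of extrema of each kind is unchanged. If $v\in T$, then we lose one special minimum and one ordinary maximum. In both cases the weight is unchanged.

\medskip
Start with Claim 2 and apply Claim 3 until $F$ has no critical points. There are then no special extrema, so the tangle has exactly $2\beta$ extrema. The flow of a gradient-like field tangent to the faces and their vertical edges gives an equivalence that carries $F$ to $h$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $V$ be obtained by deleting a set $C$ of $k$ crossings from a diagram of a classical knot $K$. Suppose that $k=1$ or that $V$ has genus $k$. Then there is a subset $S_0\subseteq C$ such that
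\[
b(K_S)\leq b_1(V)+|S\mathbin{\triangle}S_0|\qquad\text{for every }S\subseteq C,
\]
where $\triangle$ denotes symmetric difference. In particular,
\[
b_1(V)\geq b(K)-k\qquad\text{and}\qquad b_1(V)\geq\min_{S\subseteq C}b(K_S).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:equal} and Proposition \ref{prop:straight}, we may assume that $T$ is balanced for $h$ and has $2b_1(V)$ extrema. Perturb it so that the two pairs of opposite endpoints at each $Q_i$ have different heights. Join each pair by a horizontal segment in $Q_i\times I$. This puts a crossing of one type or the other into every square, so it gives $K_{S_0}$ for some $S_0$. Since $T$ is balanced, a small tilt of the segments creates no extrema. Hence $K_{S_0}\subset S^2\times I\subset S^3$ has $b_1(V)$ maxima.

To change one of these crossings, replace the middle of the lower segment by a narrow arch over the upper one. This adds one maximum and one minimum. Doing so at each crossing in $S\mathbin{\triangle}S_0$ gives $K_S$.
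\end{proof}

\subsection{Deleting an overpass}

When the deleted crossings are consecutive overcrossings, their number does not matter. In the language of knotoids \cite{Tur}, the next theorem compares the virtual closure of a knotoid with its overpass closure. Its proof does not use Proposition \ref{prop:straight}, so it also gives a second proof that one deletion lowers the bridge number by at most one.

\begin{theorem}\label{thm:overpass}
If the crossings in $C$ occur as consecutive positive entries of the Gauss code of $D$, then $b_1(V)\geq b(K)-1$.
\end{theorem}

\begin{proof}
Let $o$ be an arc of $D$ that passes over the crossings in $C$ and through no others. Erase $o$, and remove small discs around its ends from $S^2$. This leaves an annulus $N$ containing a diagram of an arc from one boundary circle to the other. Gluing the two circles gives a torus, and a knot $L$ in the thickened torus that represents $V$. By Proposition \ref{prop:beta}(ii), some ambient isotopy takes $L$ to a knot with $b_1(V)$ maxima.

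Pass to the infinite cyclic cover made from copies of $N$. Drawing these as concentric rings identifies the thickened cover with $(\mathbb R^2\setminus\{0\})\times I\subset\mathbb R^3$. Let $\lambda_n$ be the arc of the lift of $L$ that lies over $n$ consecutive rings. Join its ends vertically to the top boundary, and close it up there along $n$ copies of $o$. Call the resulting knot $J_n$. Each circle between two of the rings meets its diagram twice, and the summand in each ring is $K$. By (C),
\[
b(J_n)=n\,(b(K)-1)+1 .
\]

Now lift the isotopy and apply it to $J_n$. It commutes with the deck transformations. So $\lambda_n$ becomes an arc with at most $n\,b_1(V)$ interior maxima, and the two vertical segments become translates of an arc that does not depend on $n$. The closing arc stays in the top boundary and can be perturbed to have one maximum. Thus $b(J_n)\leq n\,b_1(V)+O(1)$. Divide by $n$ and let $n\to\infty$.
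\end{proof}

\subsection{Sharpness of the bounds}

\begin{example}
Fix $k\geq1$ and $r\geq0$. Concatenate $k+r$ blocks of the form $\{1,-2,3,-1,2,-3\}$, with distinct labels and with all crossing signs equal. This is a code for a connected sum $K$ of $k+r$ trefoils, so $b(K)=k+r+1$. Delete crossing $2$ from each of the first $k$ blocks. As seeds, take the strand through the first entry and the strand through the entry $3$ in each of the last $r$ blocks. The coloring extends from left to right, so $b_1(V)\leq r+1$.

To find the genus of $V$, we use the idea of Fiedler's state sum \cite{Fie}. Each crossing of a diagram of $L$ on $\Sigma$ splits it into two loops. Consider the crossings for which both loops are nonzero in $H_1(\Sigma)$, and form the signed formal sum of their unordered pairs of homology classes. The Reidemeister moves preserve this sum, and in our diagram there is no cancellation.

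In the $i$th shortened block, the loops from $1$ to $-1$ and from $3$ to $-3$ each meet the curves $a_j,a_j'$ in one point altogether. One of them meets $a_i$ and the other meets $a_i'$. So these $2k$ loops form a basis of $H_1(\Sigma)$, and every diagram of $L$ contains loops that span $H_1(\Sigma)$. A connected diagram with this property cannot miss an essential simple closed curve. By Kuperberg's theorem, $V$ has genus $k$. Theorem \ref{thm:main} now gives
\[
b_1(V)=r+1=b(K)-k .
\]
The case $k=1$ also shows that Theorem \ref{thm:overpass} is sharp.
\end{example}

\begin{example}\label{ex:double}
Let $D$ be the usual diagram of a Whitehead double $K$ of a nontrivial knot $J$, so that $b(K)\geq2b(J)$. Deleting both crossings of the clasp gives the code of the boundary of a band, which is the unknot. Hence the genus assumption in Theorem \ref{thm:main} cannot be dropped for $k=2$, even if $k$ is replaced by a larger constant in the inequality. Adding kinks and deleting them too gives the same conclusion for every $k\geq2$.

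Now delete only one crossing of the clasp. Then $b_1(V)\geq2b(J)-1$. Changing that crossing gives a diagram of the unknot with the same deletion $V$. So one deletion can \textit{raise} the bridge number by an arbitrarily large amount.

The knot group does not detect this. The group of $V$ is obtained from $\pi_1((P\times I)\setminus T)$ by identifying the Wirtinger generators at opposite endpoints. Call the two resulting elements $x$ and $y$. The product of the four end meridians around the boundary is trivial, and this relation becomes $xy=yx$. Thus the Wirtinger relation of the deleted crossing holds for either crossing type. The group of $V$ is therefore a quotient of the group of the unknot, and all its Wirtinger generators are equal. In any quandle coloring, all the colors that appear then act in the same way, which forces the coloring to be constant. So the Coxeter and quandle bounds used in \cite{PVN} give only $b_1(V)\geq1$.
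\end{example}

\section{Application to the data set}\label{sec:data}

\subsection{Bridge number one}

Here $C$ consists of one crossing $c$, so $P$ is a disc and $T$ is a two-string tangle. We use Conway's fractions for rational tangles. The condition below is preserved by negating or inverting the fraction, so it does not depend on conventions.

\begin{theorem}\label{thm:one}
Let $V$ be obtained by deleting one crossing $c$ from a diagram $D$ of a classical knot $K$.
\begin{enumerate}
\item[(i)] We have $b_1(V)=1$ if and only if the complementary tangle is rational, with reduced fraction $p/q$ satisfying $\bigl||p|-|q|\bigr|=1$.
\item[(ii)] Suppose that $D$ is a minimal crossing diagram with $n\geq5$ crossings. Then $b_1(V)=1$ if and only if $K$ is a twist knot and $c$ is one of the two crossings of its clasp.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $b_1(V)=1$. By \eqref{eq:equal} and Proposition \ref{prop:straight}, we may assume that $T$ is balanced with two extrema, and that its pairs of opposite endpoints lie at heights $s>s'$. Gluing opposite faces gives a knot with one maximum and one minimum. So the part of $T$ above height $s$ is a single arc with one maximum, running from an endpoint of $T$ to an interior point of that level. Flatten this arc into the level, and tilt it to descend from the endpoint. Treat the part below height $s'$ symmetrically. Now $T$ is a two-string braid from one pair of opposite boundary points of $P$ to the other pair.

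Regard $P$ as a round disc. The space of unordered pairs of distinct points of $P$ deformation retracts to the circle of antipodal boundary pairs. So the braid is a rotation through $(j+\frac12)\pi$ for some $j\in\mathbb Z$. The values $j=0$ and $j=-1$ give the two crossingless tangles, with fractions $0$ and $\infty$.

Changing $j$ by one applies a half twist along a horizontal disc. The boundary of this disc separates one pair of opposite endpoints from the other, and it has slope $\pm1$ on the four-punctured boundary sphere. The sign depends on which pair is higher. Repeated half twists along this curve take $0/1$ to the fractions $\pm i/(i+1)$ with $i\in\mathbb Z$. These are exactly the fractions in the statement. Conversely, each of these braids glues up to a knot with one maximum, so it gives $b_1(V)=1$.

(ii) Up to mirror image, closing the tangle $i/(i+1)$ with one crossing gives the two-bridge knot with fraction $\frac{i}{i+1}\pm1$. One choice gives $-1/(i+1)$, the unknot. The other gives $(2i+1)/(i+1)$. Since $2(i+1)\equiv1\pmod{2i+1}$, this is the twist knot with fraction $(2i+1)/2$. So if $b_1(V)=1$ and $K$ is nontrivial, then $K$ is a twist knot and changing $c$ unknots it.

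Minimal diagrams of a prime alternating knot are reduced and alternating \cite{Mur}, and any two of them are related by flypes \cite{MT}. A flype takes the standard diagram of a twist knot to a standard diagram. Hence $D$ consists of a clasp and a row of $n-2$ half twists. Changing a crossing in the row leaves the twist knot with $n-4\geq1$ half twists, which is nontrivial. So $c$ lies in the clasp. Conversely, the tangle complementary to either clasp crossing has fraction $1+\frac1{n-2}$, up to sign and inversion, and (i) applies.
\end{proof}

\subsection{The distribution of the labels}

\begin{corollary}\label{cor:two}
Let $n\geq5$. Take one minimal diagram of each prime $n$-crossing knot, with mirror images identified, and delete each crossing in turn. Exactly two of these deletions give a virtual knot with $b_1=1$.
\end{corollary}

\begin{proof}
Up to mirror image, there is one twist knot with $n$ crossings. Apply Theorem \ref{thm:one}(ii).
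\end{proof}

For $n=16$ this agrees with the count reported in \cite{PVN}. It also shows that no further examples would appear if the bridge numbers of all the deletions were computed. The other labels are constrained as well.

\begin{corollary}
Suppose that $D$ can be colored from $b(K)$ seeds. Let $V$ and $K'$ be obtained by deleting and by changing the same crossing. Then $b_1(V)$ is $b(K)$ or $b(K)-1$. It is $b(K)$ whenever $b(K')\geq b(K)$.
\end{corollary}

\begin{proof}
Deleting a crossing merges its two understrands, and each coloring step either remains valid or becomes unnecessary. So $b_1(V)\leq b(K)$ by (B). The lower bounds follow from Theorem \ref{thm:main}.
\end{proof}

The classical labels in \cite{PVN} were certified by colorings of this kind. Hence every single deletion from a code labeled $3$ has $b_1\in\{2,3\}$, and every single deletion from a code labeled $4$ has $b_1\in\{3,4\}$.

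\section{Conclusions}\label{sec:concl}

A single deletion lowers the bridge number of a classical knot by at most one, even when it makes the knot group cyclic. A data set built by single deletions from diagrams that can be colored from $b(K)$ seeds therefore inherits its labels, up to one, from the classical table. To obtain many examples with $b_1=1$ from minimal diagrams of a fixed size, one must delete more crossings.

Two questions remain open here. We do not know whether deleting two arbitrary crossings lowers the bridge number by a bounded amount when the result has genus one. We also do not know whether Theorems \ref{thm:main} and \ref{thm:overpass} have a common extension: if $k$ runs of consecutive overcrossings are deleted and the result has genus $k$, must $b_1(V)\geq b(K)-k$?

\begin{thebibliography}{99}

\bibitem{BCMS} Y. Belousov, V. Chernov, A. Malyutin and R. Sadykov. Arc crossing numbers and virtual bridge index. arXiv:2612.27423, 2026.

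\bibitem{BG} H. U. Boden and A. I. Gaudreau. Bridge numbers for virtual and welded knots. \textit{J. Knot Theory Ramifications}, 24:1550008, 2015.

\bibitem{BR} H. U. Boden and W. Rushworth. Minimal crossing number implies minimal supporting genus. \textit{Bull. Lond. Math. Soc.}, 53:1174--1184, 2021.

\bibitem{BC} E. Byberi and V. Chernov. Virtual bridge number one knots. \textit{Commun. Contemp. Math.}, 10:1013--1021, 2008.

\bibitem{Che} V. Chernov. Some corollaries of Manturov's projection theorem. \textit{J. Knot Theory Ramifications}, 22:1250139, 2013.

\bibitem{Fie} T. Fiedler. A small state sum for knots. \textit{Topology}, 32:281--294, 1993.

\bibitem{Gab} D. Gabai. Foliations and the topology of 3-manifolds. III. \textit{J. Differential Geom.}, 26:479--536, 1987.

\bibitem{Kau} L. H. Kauffman. Virtual knot theory. \textit{European J. Combin.}, 20:663--690, 1999.

\bibitem{KPW} T. Khandhawit, P. Pongtanapaisan and B. Wang. Biquandles, quivers and virtual bridge indices. arXiv:2504.10396, 2025.

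\bibitem{KM} Ph. G. Korablev and Ya. K. May. Knotoids and knots in the thickened torus. \textit{Sib. Math. J.}, 58:837--844, 2017.

\bibitem{Kup} G. Kuperberg. What is a virtual link? \textit{Algebr. Geom. Topol.}, 3:587--591, 2003.

\bibitem{Man} V. O. Manturov. Parity and projection from virtual knots to classical knots. \textit{J. Knot Theory Ramifications}, 22:1350044, 2013.

\bibitem{MT} W. Menasco and M. Thistlethwaite. The classification of alternating links. \textit{Ann. of Math.}, 138:113--171, 1993.

\bibitem{Mur} K. Murasugi. Jones polynomials and classical conjectures in knot theory. \textit{Topology}, 26:187--194, 1987.

\bibitem{Pon} P. Pongtanapaisan. Wirtinger numbers for virtual links. \textit{J. Knot Theory Ramifications}, 28:1950086, 2019.

\bibitem{PVN} P. Pongtanapaisan, H. Vo and T. Nguyen. Learning bridge numbers of knots. arXiv:2405.05272, 2024.

\bibitem{Schu} H. Schubert. \"Uber eine numerische Knoteninvariante. \textit{Math. Z.}, 61:245--288, 1954.

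\bibitem{Schl} J. Schultens. Additivity of bridge numbers of knots. \textit{Math. Proc. Cambridge Philos. Soc.}, 135:539--544, 2003.

\bibitem{TT} S. A. Taylor and M. Tomova. Additive invariants for knots, links and graphs in 3-manifolds. \textit{Geom. Topol.}, 22:3235--3286, 2018.

\bibitem{Tur} V. Turaev. Knotoids. \textit{Osaka J. Math.}, 49:195--223, 2012.

\end{thebibliography}
\end{document}
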